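# Impact of regular perturbations in input and state constrained optimal control problems: the exact order of suboptimality under a rank condition

Claude

*Autonomous unpublished manuscript*

**Summary**

Maamria, Chaplais, Sciarretta and Petit proved that, under input constraints and a convexity condition, neglecting model terms of size $\varepsilon$ costs at most $K\varepsilon^2$. They left state constraints open. This article treats pure state constraints of arbitrary orders, to be met exactly for every time-dependent perturbation of the dynamics in a ball of $W^{k,\infty}$. The nominal problem is assumed to satisfy a rank condition, quadratic growth, and a regularity condition on its optimal control.

For small $\varepsilon$, and when the nominal trajectory touches a constraint, we determine up to constant factors the least worst-case suboptimality of a deterministic causal controller. This order is an explicit functional of the nominal multipliers, and a sampled feedback attains it. It is $\varepsilon^2$ if and only if every constraint with a nonzero multiplier has order at most $k+1$. Without state constraints, the earlier bound is recovered under weaker hypotheses.

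**KEYWORDS**
causal feedback, optimal control, regular perturbations, state constraints

## 1 | INTRODUCTION

An optimal control problem (OCP) is usually solved on a simplified model, and one would like to know what the simplification costs. For neglected terms of size $\varepsilon$, the loss is $O(\varepsilon^2)$ under classical second-order conditions [1]. Maamria et al. [2, Theorem 1] established this bound with input constraints. They assume a convex nominal Hamiltonian, a unique solution for each perturbed problem, and a smallness condition on the Hessian of the perturbation. Their conclusion raises the case of state constraints, where the nominal control may become infeasible.

Several lines of work bear on this question. Sensitivity theory describes the optimal solution when the perturbation is known and preserves the order of the constraint [3-5]. Neighboring-extremal feedback linearizes around a fixed arc structure [6]. Constraint tightening [7] guarantees feasibility with a margin proportional to the uncertainty. Closest in spirit, Deshpande et al. [8] consider small parametric errors with terminal and mixed constraints, and show that the input directions acting on the active constraints matter most. For discrete-time linear systems, safe controllers of minimal regret can be computed by convex programming [9, 10]. Recent bounds for feedback designed on an inexact model are given in [11, 12]. To our knowledge, the best achievable order of the loss under exact satisfaction of pure state constraints has not been determined.

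We determine it under Assumptions 1-3 below, which concern only the nominal problem. Neither strict complementarity nor finiteness of the number of junctions is required. The perturbation is an unknown function, and it may lower the order of the constraints, a phenomenon studied in [13]. For perturbations with two bounded derivatives, as in [2], the quadratic bound survives up to order three. At order four, the best exponent is $8/5$ when the multiplier has a nonzero absolutely continuous part, and $7/4$ when it consists of finitely many atoms.

The controller has the internal model structure of [14]. The inversion of the linearized constraints is a causal version of a construction in [15]. The sampling step is analogous to the critical radius used for Schrödinger operators [16].

Section 2 states the result, Section 3 gathers the tools, and Section 4 contains the proof. Section 5 evaluates the bound and summarizes the design. Examples and conclusions follow in Sections 6 and 7. Three auxiliary proofs are placed in appendices.

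## 2 | PROBLEM FORMULATION AND MAIN RESULT

Let $U=[u_{\min},u_{\max}]^m$ with $u_{\min}<u_{\max}$, and let $U^{ad}$ be the set of measurable $u:[0,T]\to U$. For $\varepsilon\in[0,1]$, we minimize

$$J_\varepsilon(u)=\int_0^T[L_0(x,u)+\varepsilon L_1(t,x,u)]\,dt$$

over $U^{ad}$, subject to

$$\dot x=f_0(x,u)+\varepsilon f_1(t,x,u),\qquad x(0)=X_0\in\mathbb R^n, \tag{1}$$

$$g_j(x(t))\le0,\qquad t\in[0,T],\quad j=1,\dots,n_g. \tag{2}$$

We suppose $g_j(X_0)<0$. The case $n_g=0$ is allowed.

Set $g_j^{(0)}=g_j$ and $g_j^{(i+1)}=\nabla g_j^{(i)}f_0$. The *order* $q_j$ is the first $i$ for which $g_j^{(i)}$ depends on $u$, and we suppose it finite. With $\bar q=\max(1,q_1,\dots,q_{n_g})$, the functions $f_0,L_0,g_j$ are $C^{2\bar q}$, and $f_0$ is Lipschitz on $\mathbb R^n\times U$.

Fix an integer $k\ge1$ and $M>0$. The perturbation ranges over

$$\mathcal P_k=\{(f_1,L_1):\ \|f_1\|_{W^{k,\infty}}\le M,\ \|L_1\|_{W^{1,\infty}}\le M\},$$

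with norms taken on $[0,T]\times\mathbb R^n\times U$. All trajectories stay in a fixed ball. After a cutoff in $x$, any perturbation considered in [2] belongs to $\mathcal P_2$ for some $M$.

We write $x^u$ for the solution of (1), $\xi^u$ for its solution when $\varepsilon=0$, and $\|\cdot\|$ for the $L^2$ norm. A control $u\in U^{ad}$ is *feasible* if $x^u$ satisfies (2). The infimum of $J_\varepsilon$ over feasible controls is $V_\varepsilon$, and it depends on the perturbation.

Let $u_0$ be optimal for $\varepsilon=0$, and put $x_0=\xi^{u_0}$ and $\sigma_0=(x_0,u_0)$. The contact sets are $Z_j=\{t:g_j(x_0(t))=0\}$.

**Assumption 1 (Rank condition).** There is $\delta>0$ with the following property. Let

$$I(t)=\{j:g_j(x_0(t))\ge-\delta\},\qquad F(t)=\{i:u_{\min}+\delta\le u_{0,i}(t)\le u_{\max}-\delta\}.$$

For a.e. $t$ with $I(t)\ne\emptyset$, the matrix $D=\big(\partial_{u_i}g_j^{(q_j)}(\sigma_0(t))\big)_{j\in I(t),\,i\in F(t)}$ satisfies $DD^T\ge\delta^2\mathrm{Id}$.

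For continuous $u_0$, this is the usual linear independence condition at contact times. It yields finite measures $\mu_j\ge0$, supported in $Z_j$, such that

$$\mathcal L(u)=J_0(u)+\sum_j\int g_j(\xi^u)\,d\mu_j\quad\text{satisfies}\quad\mathcal L'(u_0)(u-u_0)\ge0\quad\forall u\in U^{ad} \tag{3}$$

(see Remark 2).

**Assumption 2 (Quadratic growth).** There are $\gamma,N>0$ such that

$$J_0(u)+N\max_{j,t}g_j(\xi^u(t))^+\ge V_0+\gamma\|u-u_0\|^2\qquad\forall u\in U^{ad}.$$

**Assumption 3 (Regularity).** Let $s_j=\min(q_j,k+1)$. For each $j$, the control $u_0$ is $W^{s_j-1,\infty}$ on a neighborhood of $Z_j$ in $[0,T]$.

The next proposition relates these hypotheses to those of [2]. Let $H_0=L_0+p^Tf_0$, and define the nominal costate by

$$p_0(t)^T=\int_t^T\partial_xH_0(\sigma_0,p_0)\,d\tau+\sum_j\int_{(t,T]}\nabla g_j(x_0)\,d\mu_j .$$

**Proposition 1 (Sufficient conditions).** *Let Assumption 1 hold, and suppose $\partial_{uu}H_0(x,u,p_0(t))\ge\beta\,\mathrm{Id}$ for some $\beta>0$ and all $(t,x,u)$.*

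*(a) Assumption 2 holds if the $g_j$ are convex and $\partial_{xx}H_0-\partial_{xu}H_0[\partial_{uu}H_0]^{-1}\partial_{ux}H_0\ge0$ at the same arguments.*

*(b) The control $u_0$ is Lipschitz. It is $W^{s_j-1,\infty}$ near $Z_j$ if, at each $t\in Z_j$, $u_0(t)$ is interior to $U$ and all active constraints have order at least $s_j$. In particular, Assumption 3 holds if $m=1$, or $k=1$, or $\bar q\le2$.*

The proof is in Appendix A.

For a given $\varepsilon$, a *controller* assigns a control $u\in U^{ad}$ to each perturbation in $\mathcal P_k$.

- It is *safe* if $u$ is always feasible.
- It is *causal* if two perturbations whose $f_1$ agree for $t\le\tau$ receive controls that agree a.e. on $[0,\tau]$.
- It is *open loop* if $u$ does not depend on the perturbation.

Every well-posed deterministic state feedback, with any amount of memory, is causal. The suboptimality is $\Delta J=J_\varepsilon(u)-V_\varepsilon$, so the comparison is with an optimizer that knows the perturbation in advance. We set

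$$\Delta J^*(\varepsilon)=\inf_{\text{safe causal controllers}}\ \sup_{\mathcal P_k}\ \Delta J .$$

Let $\mathcal H=\{j:q_j>k+1\}$. For $j\in\mathcal H$, define

$$h_j(t)=\max\big\{\rho\in(0,1]:\ \rho^{\,2q_j-k-2}\,\mu_j\big((t-\rho,t+\rho)\big)\le\varepsilon\big\}, \tag{4}$$

and put

$$E_j=\varepsilon^2\int_0^T\frac{dt}{h_j(t)^{2(q_j-k-1)}},\qquad E=\varepsilon^2+\sum_{j\in\mathcal H}E_j. \tag{5}$$

**Theorem 1 (Main result).** *Under Assumptions 1-3, there are $\varepsilon_0,K,c>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$.*

*(i) There is a safe causal controller with $\Delta J\le KE$ for every perturbation in $\mathcal P_k$. It is built from the nominal problem and $k,M,\varepsilon$, and it measures only finitely many values of the $g_j(x(t))$. If $n_g=0$, one can take the control $u_0$ itself and $\varepsilon_0=1$.*

*(ii) If some $Z_j$ is nonempty, then*

$$cE\le\Delta J^*(\varepsilon)\le KE.$$

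*(iii) If some $\mu_j$ is nonzero, every safe open-loop controller has $\sup_{\mathcal P_k}\Delta J\ge c\varepsilon$.*

**Corollary 1.** *Under Assumptions 1-3, $\Delta J^*(\varepsilon)=O(\varepsilon^2)$ if and only if $\mu_j=0$ for all $j\in\mathcal H$. If $j\in\mathcal H$ and $\mu_j\ne0$, then*

$$c\,\varepsilon^{\frac{2q_j-1}{2q_j-k-2}}\le E_j\le C\,\varepsilon^{\frac{2q_j}{2q_j-k-1}}. \tag{6}$$

*The left side gives the order of $E_j$ when $\mu_j$ has finite support. The right side gives it when $\mu_j$ has a nonzero absolutely continuous part.*

*Remark 1.* When $n_g=0$, Assumptions 1 and 3 are void, and the convexity condition of [2] implies Assumption 2. Part (i) therefore contains Theorem 1 of [2], without its smallness condition and without existence or uniqueness for the perturbed problems.

## 3 | PRELIMINARY RESULTS

The constants $c,C$, and those in $O(\cdot)$, depend only on the nominal problem, $k$ and $M$.

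Write $Z_j^a=\{t\in[0,T]:\operatorname{dist}(t,Z_j)\le a\}$, which is a finite union of intervals. Fix $a\in(0,\min(1,T)]$ so small that $0\notin Z_j^{3a}$ and $g_j(x_0)\ge-\delta$ on $Z_j^{3a}$. When Assumption 3 is in force, we also require $Z_j^{3a}$ to lie in the neighborhood it provides.

Outside $Z_j^a$ we have $g_j(\xi^u)\le-c+C\|u-u_0\|$, so a positive value there forces $\|u-u_0\|\ge c/C$. Consequently, for $\theta\ge0$,

$$g_j(\xi^u)\le\theta\ \text{ on }[0,T]\quad\Longrightarrow\quad g_j(\xi^u)\le C\theta\|u-u_0\|\ \text{ outside }Z_j^a. \tag{7}$$

Let $A=\partial_xf_0(\sigma_0)$ and $B=\partial_uf_0(\sigma_0)$. Define $G_jv=\nabla g_j(x_0)z$ and $w_j=\nabla g_j(x_0)\zeta$, where

$$\dot z=Az+Bv,\qquad\dot\zeta=A\zeta+f_1(t,\sigma_0),\qquad z(0)=\zeta(0)=0.$$

Both $\|G_jv\|_\infty$ and $|\mathcal L'(u_0)v|$ are at most $C\|v\|_{L^1}$.

**Proposition 2 (Expansions).** *Let $u,u'\in U^{ad}$, $d=\|u-u_0\|$ and $d'=\|u'-u_0\|$. For each perturbation there is a number $J^{(1)}$, independent of $u$, such that*

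$$\|g_j(x^u)-g_j(\xi^u)-\varepsilon w_j\|_\infty+|J_\varepsilon(u)-J_0(u)-\varepsilon J^{(1)}|\le C\varepsilon(\varepsilon+d), \tag{8}$$

$$\begin{aligned}&\|g_j(\xi^{u'})-g_j(\xi^u)-G_j(u'-u)\|_\infty\\&\qquad+|\mathcal L(u')-\mathcal L(u)-\mathcal L'(u_0)(u'-u)|\le C(d+d')\|u'-u\|.\end{aligned} \tag{9}$$

*Under Assumption 3, $\|w_j\|_{W^{s_j,\infty}(Z_j^{3a})}\le C_w$ uniformly over $\mathcal P_k$.*

The proof is in Appendix B.

A *reference* is a family $r=(r_j)$ with $r_j\in W^{q_j,\infty}(Z_j^{2a})$. Put $[r]_p=\sum_j\|r_j\|_{W^{q_j,p}(Z_j^{2a})}$. A bounded function $v$ is *free* if $v_i(t)=0$ whenever $i\notin F(t)$.

**Proposition 3 (Causal inverse).** *Under Assumption 1, there is a linear map $R$ from references to free functions such that*

$$G_jRr=r_j\ \text{ on }Z_j^a,\qquad\|Rr\|_{L^p}\le C[r]_p\quad(p=2,\infty).$$

*The restriction of $Rr$ to $[0,t]$ depends only on that of $r$.*

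*Proof.* Repeated differentiation gives $(G_jv)^{(i)}=\nabla g_j^{(i)}(x_0)z$ for $i<q_j$, and

$$(G_jv)^{(q_j)}=\partial_xg_j^{(q_j)}z+\partial_ug_j^{(q_j)}v.$$

Take a smooth $\chi_j$ equal to $1$ on $Z_j^a$ and to $0$ outside $Z_j^{3a/2}$. On a component of $Z_j^{2a}$ with left endpoint $\tau$, let $P$ be the polynomial of degree less than $q_j$ with $P^{(i)}(\tau)=\nabla g_j^{(i)}(x_0(\tau))z(\tau)$ for $i<q_j$. On this component we impose

$$\partial_xg_j^{(q_j)}z+\partial_ug_j^{(q_j)}v=\big(\chi_jr_j+(1-\chi_j)P\big)^{(q_j)}. \tag{10}$$

At time $t$, the indices concerned belong to $I(t)$. Let $v(t)$ be the solution of these equations that is supported in $F(t)$ and has least norm. Set $v(t)=0$ if there is no equation.

By Assumption 1, this is a causal linear feedback with bounded measurable coefficients. It is integrated successively between the finitely many endpoints of components. It satisfies

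$$|v(t)|\le C\Big(\sup_{[0,t]}|z|+\sum_{j:\,t\in Z_j^{2a}}\ \sum_{i\le q_j}|r_j^{(i)}(t)|\Big),$$

so Gronwall's lemma gives the bounds. Since $\chi_j=0$ near $\tau$, integrating (10) gives $G_jv=\chi_jr_j+(1-\chi_j)P$. Set $Rr=v$. ∎

*Remark 2.* Let $\mathbf 1$ be the reference with all components equal to $1$. For small $\lambda>0$, the direction $v=-\lambda R\mathbf 1$ satisfies $u_0+v\in U^{ad}$ and $g_j(x_0)+G_jv<0$ on $[0,T]$. This linearized Slater condition is Robinson's qualification. Under it, a minimizer of a $C^1$ problem over a closed convex subset of a Banach space has Lagrange multipliers [17, Section 3.1]. Applied in $L^\infty$, this gives (3). Small free variations are admissible with both signs, so

$$\mathcal L'(u_0)Rr=0\quad\text{for every reference }r. \tag{11}$$

In the next two propositions, $j$ is fixed and dropped from $q_j,s_j,Z_j,\mu_j,h_j$.

**Proposition 4 (Predictor).** *Let $\bar h:[0,T]\to(0,1]$ be 1-Lipschitz. There are a linear map $Q$ from $C(Z^{3a})$ to smooth functions on $Z^{2a}$, and a smooth $\pi>0$, such that for $0\le i\le q$,*

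$$|(Qe)^{(i)}|\le C\bar h^{-i}\|e\|_\infty,\qquad|\pi^{(i)}|\le C\bar h^{s-i},$$

$$|Qw-w|\le\pi\|w\|_{W^{s,\infty}},\qquad|(Qw)^{(i)}|\le C\bar h^{s-q}\|w\|_{W^{s,\infty}}.$$

*The constant $C$ does not depend on $\bar h$. The map $Q$ uses a finite set of sampling times, and $Qe(t)$ uses only those in $[0,t]$.*

*Proof.* Starting from $\tau_0=0$, put $\tau_{\ell+1}=\tau_\ell+a\bar h(\tau_\ell)/(2q+2)$ until $T$ is passed. The ratio of consecutive steps lies in $[3/4,5/4]$. Let $P_\ell$ be the polynomial of degree less than $s$ that interpolates $e$ at $\tau_{\ell-s+1},\dots,\tau_\ell$. Fix a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. For $t\in Z^{2a}\cap[\tau_\ell,\tau_{\ell+1})$, set

$$Qe(t)=P_{\ell-1}(t)+\chi\Big(\frac{t-\tau_\ell}{\tau_{\ell+1}-\tau_\ell}\Big)\big(P_\ell(t)-P_{\ell-1}(t)\big).$$

The pieces join smoothly. The nodes used lie in $[t-a,t]\subset Z^{3a}$, and their spacings are comparable to $\bar h(t)$. Rescaling gives the first bound.

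The formula reproduces polynomials of degree less than $s$. The Taylor polynomial of $w$ at $t$, of degree $s-1$, differs from $w$ at the nodes by at most $C\bar h(t)^s\|w\|_{W^{s,\infty}}$. Subtracting it gives the last bound, and also $|Qw-w|\le C\bar h^s\|w\|_{W^{s,\infty}}$.

Define $\pi$ by the same formula, with each $P_\ell$ replaced by a large fixed multiple of $\bar h(\tau_\ell)^s$. The remaining two bounds follow. ∎

**Proposition 5 (Sampling scale).** *Let $j\in\mathcal H$, so that $s=k+1$. Put $\kappa=2q-s-1\ge q$ and $\alpha=2(q-s)\ge2$.*

*(a) The function $h$ is 1-Lipschitz, and $h\ge c\varepsilon^{1/\kappa}\ge c\varepsilon^{1/q}$.*

*(b) One has $\varepsilon\int h^s\,d\mu\le CE_j$.*

*(c) There are finitely many $t_i\in[0,T]$, with $h_i:=h(t_i)\le a/4$, such that the intervals $\Omega_i=(t_i-2h_i,t_i+2h_i)$ are disjoint and*

$$\varepsilon h_i^{-\kappa}\le\mu\big([t_i-h_i,t_i+h_i]\big)\le\mu\big((t_i-\tfrac32h_i,t_i+\tfrac32h_i)\big)\le C\varepsilon h_i^{-\kappa}, \tag{12}$$

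$$E_j\le C(\varepsilon^2+S),\qquad\text{where}\quad S=\sum_iS_i,\quad S_i=\varepsilon^2h_i^{1-\alpha}. \tag{13}$$

*Proof.* (a) If $\rho>|t-t'|$ is allowed in (4) at $t$, then $\rho-|t-t'|$ is allowed at $t'$. The lower bound holds because $\mu$ is finite.

(b) Since $\kappa-\alpha=s-1$, definition (4) gives

$$\varepsilon h(t)^{-\alpha}\ge h(t)^{s-1}\mu\big((t-h(t),t+h(t))\big).$$

Integrate in $t$ and apply Fubini's theorem. For fixed $\tau$, every $t\in[0,T]$ with $|t-\tau|<h(\tau)/2$ satisfies $h(t)>h(\tau)/2>|t-\tau|$. These $t$ have measure at least $ch(\tau)$. Hence $\varepsilon\int h^{-\alpha}dt\ge c\int h^s\,d\mu$.

(c) Call $t\in[0,T]$ *good* if $h(t)\le a/4$ and $h\ge h(t)/2$ on $[t-h(t),t+h(t)]\cap[0,T]$. Good points form a compact set. Choose $t_1,t_2,\dots$ successively, each minimizing $h$ among the good $t$ whose interval $(t-2h(t),t+2h(t))$ misses the intervals already chosen. The process stops by (a).

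The first inequality of (12) follows by letting $\rho\downarrow h_i$ in (4). For the last one, cover the part of the interval lying in $[0,T]$ by $(t_i-h_i,t_i+h_i)$ and by the intervals of radius $h_i/2$ centered at those of $t_i\pm h_i$ that lie in $[0,T]$. Each has measure at most $2^\kappa\varepsilon h_i^{-\kappa}$, because $t_i$ is good.

Now let $h(t)\le a/4$. If $t$ is not good, move by at most $h(t)$ to a point where $h$ is less than half as large, and repeat. By (a), this ends at a good $t'$ with $h(t')\le h(t)$ and $|t-t'|\le2h(t)$. The first $\Omega_i$ meeting the interval of $t'$ has $h_i\le h(t')$, so $|t'-t_i|\le4h(t')$. Thus $h(t)\ge\max(h_i,|t-t_i|/6)$ for some $i$, and

$$\int_0^Th^{-\alpha}dt\le C+\sum_i\int_{\mathbb R}\max(h_i,|t-t_i|/6)^{-\alpha}dt\le C+C\sum_ih_i^{1-\alpha}.\qquad∎$$

By (a), and since $\sum_ih_i\le C$, both $E_j$ and $S$ are $O(\varepsilon^{2s/q})$. In particular, $E$ and $S$ tend to zero with $\varepsilon$.

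## 4 | PROOF OF THE MAIN RESULT

We first relate references to costs. We then construct the controller, and finally prove the lower bounds.

### 4.1 | Cost of a reference

For a reference $r$ and a perturbation, put

$$\theta=\varepsilon+[r]_2,\qquad\hat V(r)=V_0+\varepsilon J^{(1)}+\sum_j\int r_j\,d\mu_j.$$

**Proposition 6.** *There are $\theta_0,C_1>0$ such that the following holds whenever $\varepsilon\ge0$ and $\varepsilon+[r]_\infty\le\theta_0$.*

*(a) If $r_j\ge\varepsilon w_j+C_1\theta^2$ on $Z_j^a$ for all $j$, then $u=u_0-Rr$ is feasible and $J_\varepsilon(u)\le\hat V(r)+C\theta^2$.*

*(b) If $r_j\le\varepsilon w_j$ on $Z_j^a$ for all $j$, then $V_\varepsilon\ge\hat V(r)-C\theta^2$.*

*Proof.* Choose $\theta_0$ so that $\|Rr\|_\infty\le\delta/2$.

(a) Since $Rr$ is free, $u\in U^{ad}$. By (8) and (9),

$$g_j(x^u)=g_j(x_0)-G_jRr+\varepsilon w_j+O(\theta^2).$$

This is nonpositive on $Z_j^a$ if $C_1$ is large. Elsewhere it is at most $-c+C\theta$, which is negative if $\theta_0$ is small.

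By (9) and (11), $\mathcal L(u)=V_0+O(\theta^2)$, and $g_j(\xi^u)=-r_j+O(\theta^2)$ on $Z_j$. The definition of $\mathcal L$ and (8) give the cost bound.

(b) Let $u$ be any feasible control, and let $d=\|u-u_0\|$. Put

$$u'=\operatorname{proj}_U(u+Rr)=u+Rr+\omega.$$

We have $|\omega_i|\le|(Rr)_i|$. Moreover, $\omega_i(t)\ne0$ requires $i\in F(t)$ and $|u_i(t)-u_{0,i}(t)|\ge\delta/2$. Therefore $|\omega|\le C|u-u_0|\,|Rr|$, and $\|\omega\|_{L^1}\le C\theta d$.

Write $\Theta=\theta(\theta+d)$. Since $\|u'-u\|\le C\theta$, equations (9) and (11) give

$$g_j(\xi^{u'})=g_j(\xi^u)+G_jRr+O(\Theta),\qquad\mathcal L(u')=\mathcal L(u)+O(\Theta). \tag{14}$$

Feasibility and (8) give $g_j(\xi^u)\le-\varepsilon w_j+C\Theta$. Thus $g_j(\xi^{u'})\le C\Theta$ on $Z_j^a$, and $g_j(\xi^{u'})\le C\theta$ everywhere. By (7), the bound $C\Theta$ holds on all of $[0,T]$. Assumption 2 now yields

$$J_0(u')\ge V_0+\gamma d^2-C\Theta.$$

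By (14), $J_0(u)=J_0(u')+\sum_j\int r_j\,d\mu_j+O(\Theta)$. Together with (8), this gives

$$J_\varepsilon(u)\ge\hat V(r)+\gamma d^2-C\theta(\theta+d)\ge\hat V(r)-C'\theta^2.\qquad∎$$

*Remark 3.* Suppose only that $r_j\ge\varepsilon w_j$ on $Z_j^a$. If $\varepsilon+[r]_\infty$ is small enough, (a) applies to $r+2C_1\theta^2\mathbf 1$. Hence $V_\varepsilon\le\hat V(r)+C\theta^2$.

### 4.2 | Upper bound on $\Delta J$

If $n_g=0$, then (8) and Assumption 2 give, for all $u\in U^{ad}$ and $\varepsilon\in[0,1]$,

$$J_\varepsilon(u_0)-J_\varepsilon(u)\le C\varepsilon(\varepsilon+d)-\gamma d^2\le K\varepsilon^2 .$$

In the general case, let $\Lambda\ge1$ be a constant to be chosen, and let $\varepsilon\le1/\Lambda$. Set

$$\bar h_j=\max\big(h_j,(\Lambda\varepsilon)^{1/q_j}\big)\ \text{ for }j\in\mathcal H,\qquad\bar h_j=(\Lambda\varepsilon)^{1/q_j}\ \text{ otherwise}.$$

Let $Q_j,\pi_j$ be given by Proposition 4. For a constant $b\in[0,\sqrt E]$, the controller is

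$$e_j=g_j(x^u)-g_j(\xi^u),\qquad r_j=Q_je_j+C_w\varepsilon\pi_j+b,\qquad u=\operatorname{proj}_U(u_0-Rr). \tag{15}$$

It obtains $\xi^u$ by simulating the nominal model. Between consecutive sampling times, $r$ is determined by samples already taken, and so is $u$. The closed loop is therefore well posed and causal.

*Size of the reference.* Write $e_j=\varepsilon w_j+\tilde e_j$. Since $\|u-u_0\|\le C[r]_2$, estimate (8) gives $\|\tilde e_j\|_\infty\le C\varepsilon(\varepsilon+[r]_2)$. Also $\bar h_j^{-q_j}\le(\Lambda\varepsilon)^{-1}$. By Proposition 4, for $i\le q_j$,

$$|r_j^{(i)}|\le C\varepsilon\bar h_j^{s_j-q_j}+\frac C\Lambda(\varepsilon+[r]_2)+b, \tag{16}$$

with $C$ independent of $\Lambda$ and $b$. The first term has $L^2$ norm at most $C\sqrt E$.

Take $L^2$ norms, and fix $\Lambda$ large enough to absorb $[r]_2$ into the left side. This gives $[r]_2\le C\sqrt E$, and then $\|\tilde e_j\|_\infty\le CE$. Returning to (16),

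$$[r]_\infty\le C\sum_j\varepsilon^{s_j/q_j}+C\sqrt E\longrightarrow0.$$

For small $\varepsilon$, the projection in (15) is thus inactive.

*Safety.* Proposition 4 gives $r_j\ge\varepsilon w_j+b-CE$, while $\theta^2\le CE$. These constants do not depend on $b$. Take $b=C_2E$ with $C_2$ large, which is compatible with $b\le\sqrt E$ for small $\varepsilon$. By Proposition 6(a), $u$ is feasible and $J_\varepsilon(u)\le\hat V(r)+CE$.

*Comparison with the optimum.* The reference $r_j^-=\varepsilon(Q_jw_j-C_w\pi_j)$ obeys the same size bounds, and $r_j^-\le\varepsilon w_j$. Proposition 6(b) gives

$$\Delta J\le\sum_j\int(r_j-r_j^-)\,d\mu_j+CE\le C\sum_j\varepsilon\int\bar h_j^{s_j}\,d\mu_j+CE.$$

For $j\notin\mathcal H$, we have $\varepsilon\bar h_j^{s_j}=\Lambda\varepsilon^2$. For $j\in\mathcal H$, Proposition 5(a) gives $\bar h_j\le Ch_j$, and Proposition 5(b) applies. Hence $\Delta J\le KE$, which proves (i).

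### 4.3 | Two elementary lower bounds

*Proof of (iii).* For perturbations $f_1=f_1(t)$, the quantity $\sum_j\int w_j\,d\mu_j$ is a bounded linear functional of $f_1\in L^1$. It is positive at $f_1=BR\mathbf 1$. By density and scaling, it is positive at some fixed smooth $f_1$ with $(f_1,0)\in\mathcal P_k$.

A safe open-loop control $u$ is feasible for this perturbation. By (3), (8) and (9), with $d=\|u-u_0\|$,

$$J_0(u)-V_0\ge-Cd^2-\sum_j\int g_j(\xi^u)\,d\mu_j\ge c\varepsilon-C(\varepsilon^2+d^2).$$

It is also feasible for the zero perturbation, so $J_0(u)-V_0\ge\gamma d^2$. A convex combination of the two bounds eliminates $d^2$. Thus $\Delta J\ge c\varepsilon$ at the zero perturbation, for small $\varepsilon$.

*The bound $\Delta J^*\ge c\varepsilon^2$ in (ii).* Let $Z_j\ne\emptyset$. Take a reference $\bar r$ whose only nonzero component is a smooth $\bar r_j\ge0$ supported in $(\min Z_j-a,\min Z_j)$. Then $R\bar r\ne0$. Choose a small smooth $\varphi$ with $\int\varphi\cdot R\bar r\,dt>0$, and consider the perturbation $f_1=0$, $L_1=\varphi(t)\cdot u$.

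Let $\lambda\in(0,1]$. Remark 3, applied to the nominal problem, shows that $u_0-R(\lambda\varepsilon\bar r+C\lambda^2\varepsilon^2\mathbf 1)$ is feasible and has nominal cost at most $V_0+C'\lambda^2\varepsilon^2$. Fixing $\lambda$ small, we get

$$V_\varepsilon\le J_\varepsilon(u_0)+C\lambda^2\varepsilon^2-c\lambda\varepsilon^2\le J_\varepsilon(u_0)-c'\varepsilon^2.$$

A safe causal controller returns the same $u$ for this perturbation and for the zero perturbation. Its two losses are at least $c'\varepsilon^2-C\varepsilon d$ and $\gamma d^2$. The larger is at least $c\varepsilon^2$.

### 4.4 | Lower bound for constraints of high order

Fix $j\in\mathcal H$ and a safe causal controller, and use the notation of Proposition 5. We prove

$$\sup_{\mathcal P_k}\Delta J\ge cS-C\varepsilon^2. \tag{17}$$

Together with (13) and Section 4.3, this gives (ii). We may assume $\sup\Delta J\le S$.

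The argument confronts the controller with a choice in each $\Omega_i$. It must either keep a margin from the constraint or react quickly to a narrow bump.

**Step 1: a family of perturbations.** By (12), $\Omega_i$ meets $Z_j$. Its length is at most $a$, so $\Omega_i\cap[0,T]\subset Z_j^a$ and $\inf\Omega_i>0$.

If $\Omega_i$ meets $Z_l^a$, then $\Omega_i\cap[0,T]\subset Z_l^{2a}$. By Appendix C, the gradients $\nabla g_l(x_0)$ for these $l$ are uniformly independent on $\Omega_i\cap[0,T]$. Let $\nu(t)$ be the least-norm solution there of $\nabla g_l(x_0)\nu=\delta_{lj}$ for these $l$. Since $x_0\in W^{s,\infty}(Z_j^{3a})$, the $W^{s,\infty}$ norm of $\nu$ is at most $C$.

Fix $\psi_0\in C_c^\infty(-1,1)$ with $0\le\psi_0\le1=\psi_0(0)$. Let $\lambda\in(0,1/4]$ be chosen later. No constant below depends on it. For a set $\mathcal B$ of indices and points $t_i^*\in Z_j\cap[t_i-h_i,t_i+h_i]$, put

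$$b_i=c_0\varepsilon(\lambda h_i)^s,\qquad\varepsilon\phi(t)=\sum_{i\in\mathcal B}b_i\,\psi_0\Big(\frac{t-t_i^*}{\lambda h_i}\Big),\qquad W=\phi\nu,$$

with $W=0$ outside the $\Omega_i$. Define

$$f_1=\dot W+\frac{f_0(x-\varepsilon W,u)-f_0(x,u)}\varepsilon,\qquad L_1=\frac{L_0(x-\varepsilon W,u)-L_0(x,u)}\varepsilon,$$

and cut these functions off in $x$ outside a large fixed ball.

We have $\|W\|_{W^{k+1,\infty}}\le Cc_0$. Writing the quotients as integrals of $\partial_xf_0\,W$ and $\partial_xL_0\,W$, we see that $(f_1,L_1)\in\mathcal P_k$ for a small fixed $c_0$. For every control,

$$x^u=\xi^u+\varepsilon W,\qquad J_\varepsilon(u)=J_0(u).$$

Applying (8) to $u_0$ therefore gives

$$\varepsilon J^{(1)}=O(\varepsilon^2),\qquad\varepsilon w_l=\delta_{lj}\,\varepsilon\phi+O(\varepsilon^2)\quad\text{on }Z_l^a. \tag{18}$$

**Step 2: the informed optimizer.** Fix a nonnegative $\psi\in C_c^\infty(-3/2,3/2)$ equal to $1$ on $[-5/4,5/4]$. The reference

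$$r_l=\delta_{lj}\sum_{i\in\mathcal B}b_i\,\psi\Big(\frac{t-t_i}{h_i}\Big)+C\varepsilon^2$$

dominates $\varepsilon w_l$ on $Z_l^a$, and $[r]_\infty\le C\varepsilon^{s/q}$. The $i$th term contributes at most $Cb_i^2h_i^{1-2q}\le C\lambda^{2s}S_i$ to $[r]_2^2$. By (12), it contributes at most $Cb_i\varepsilon h_i^{-\kappa}\le C\lambda^sS_i$ to $\int r_j\,d\mu_j$. Remark 3 yields

$$V_\varepsilon\le V_0+C\varepsilon^2+C\lambda^s\sum_{i\in\mathcal B}S_i. \tag{19}$$

**Step 3: the cost of the controller.** Let $u$ be its response to one of these perturbations, and let $d=\|u-u_0\|$. Feasibility, (8), (18) and (7) give $g_l(\xi^u)\le C\varepsilon(\varepsilon+d)$ on $[0,T]$ for all $l$. Assumption 2 then gives

$$J_0(u)-V_0\ge\tfrac\gamma2d^2-C\varepsilon^2 .$$

Writing $y^-=\max(-y,0)$, we also obtain from (3) and (9)

$$J_0(u)-V_0\ge\int g_j(\xi^u)^-d\mu_j-C(\varepsilon^2+d^2).$$

A convex combination yields

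$$J_\varepsilon(u)-V_0\ge c\Big(d^2+\int g_j(\xi^u)^-d\mu_j\Big)-C\varepsilon^2. \tag{20}$$

By (19), (20) and $\Delta J\le S$, we have $d^2\le C(S+\varepsilon^2)$, which tends to zero. For small $\varepsilon$ and $i\in\mathcal B$, it follows that $\nabla g_j\,\nu(t_i^*)\ge1/2$ on the segment from $\xi^u(t_i^*)$ to $x^u(t_i^*)$. Safety therefore implies

$$g_j(\xi^u(t_i^*))\le-b_i/2\qquad(i\in\mathcal B). \tag{21}$$

**Step 4: choice of the bumps.** Examine the $\Omega_i$ in chronological order. At stage $i$, let $u$ be the response to the bumps retained so far. There are two cases.

*Case A: $g_j(\xi^u)\le-b_i/4$ throughout $Z_j\cap[t_i-h_i,t_i+h_i]$.* Add no bump. By (12),

$$\int_{\Omega_i}g_j(\xi^u)^-d\mu_j\ge c\lambda^sS_i.$$

*Case B: $g_j(\xi^u(t_i^*))>-b_i/4$ at some point $t_i^*$ of this set.* Let $u'$ be the response when a bump at $t_i^*$ is added. By causality, $u'=u$ up to the time $\tau=t_i^*-\lambda h_i$.

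The function $y=g_j(\xi^{u'})-g_j(\xi^u)$ vanishes at $\tau$, together with its first $q-1$ derivatives. It satisfies $|y^{(q)}|\le C(|u'-u|+|\xi^{u'}-\xi^u|)$. By (21), Taylor's formula, Gronwall's lemma and the Cauchy-Schwarz inequality,

$$b_i/4\le|y(t_i^*)|\le C(\lambda h_i)^{q-1/2}\,\|u'-u\|_{L^2(\tau,t_i^*)}.$$

Hence at least one control $\tilde u\in\{u,u'\}$ satisfies

$$\int_\tau^{t_i^*}|\tilde u-u_0|^2dt\ge c\,b_i^2(\lambda h_i)^{1-2q}\ge c'\lambda^{1-\alpha}S_i\ge c'S_i.$$

Retain the bump if $u'$ satisfies this inequality, and discard it otherwise.

Later bumps do not alter $f_1$ before the end of $\Omega_i$. By causality, all these inequalities hold for the response to the final perturbation. Bumps occur only in Case B, so (19) and (20) give

$$\Delta J\ge c\lambda^s\sum_{\text{Case A}}S_i+(c-C\lambda^s)\sum_{\text{Case B}}S_i-C\varepsilon^2.$$

Fixing $\lambda$ small proves (17), and completes the proof of Theorem 1. ∎

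## 5 | ESTIMATION OF $E$

### 5.1 | Detailed estimate

*Proof of Corollary 1.* If $\mu_j=0$, then $h_j=1$ and $E_j=T\varepsilon^2$. Suppose that $\mu_j\ne0$, and use the notation of Proposition 5.

Parts (a) and (b) of that proposition give $E_j\ge c\varepsilon^{1+s/\kappa}$, which is the left side of (6). Since $s<\kappa$, this is not $O(\varepsilon^2)$. The equivalence now follows from Theorem 1.

By (12), $\sum h_i^{-\kappa}\le C/\varepsilon$. With $\vartheta=\alpha/(\kappa+1)\in(0,1)$, Hölder's inequality gives

$$\sum_ih_i^{1-\alpha}\le\Big(\sum_ih_i^{-\kappa}\Big)^\vartheta\Big(\sum_ih_i\Big)^{1-\vartheta}\le C\varepsilon^{-\vartheta}.$$

By (13), $E_j\le C\varepsilon^{2-\vartheta}$, which is the right side of (6).

If $\mu$ has finite support, then

$$h(t)\ge\max\big(c\varepsilon^{1/\kappa},\ \min(1,\operatorname{dist}(t,\operatorname{supp}\mu))\big).$$

Integration gives $E_j\le C\varepsilon^{2+(1-\alpha)/\kappa}=C\varepsilon^{1+s/\kappa}$.

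Finally, let $\mu'$ be the density of the absolutely continuous part of $\mu$. By Lebesgue's differentiation theorem, $\varepsilon h(t)^{-(\kappa+1)}\to2\mu'(t)$ at almost every $t$ with $\mu'(t)>0$. Fatou's lemma gives

$$\liminf_{\varepsilon\to0}\ \varepsilon^{\vartheta-2}E_j\ge\int_0^T(2\mu')^\vartheta dt,$$

which is positive when $\mu'\not\equiv0$. ∎

### 5.2 | Summary of the design

1. Solve the nominal OCP, keeping $u_0$, $x_0$ and the multipliers.
2. Build the linear feedback $R$ from (10).
3. Compute $E$ and the sampling steps from (4), (5) and Section 4.2.
4. Run (15): sample the mismatch between plant and model, extrapolate it, add the margin, and compensate through $R$.

Only an upper bound on $\varepsilon$ is needed, because $\mathcal P_k$ is closed under scaling by factors in $[0,1]$.

The scale (4) balances two costs. On an interval of length $h$ near $t$, the prediction error is of size $\varepsilon h^{k+1}$, and a margin of that size costs about $\varepsilon h^{k+1}\mu((t-h,t+h))$. Following the prediction costs about $\varepsilon^2h^{2(k+1-q)+1}$ in control effort.

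## 6 | ILLUSTRATIVE EXAMPLES

### 6.1 | Linear quadratic problem of order four

For $T\ge1$, minimize $\int_0^T(u^2/2-y)\,dt$ subject to $y^{(4)}=u$, $|u|\le1$ and $y\le0$. With $\tau=(1-t)^+$, let

$$y_0=\frac{\tau^8}{8!}-\frac{\tau^7}{7!},\qquad u_0=\frac{\tau^4}{24}-\frac{\tau^3}6\in[-1/8,0],$$

and take the initial state of $y_0$. If $z^{(4)}=v$ with zero initial data, integration by parts gives

$$J_0'(u_0)v=-z(1)-\int_1^Tz\,dt.$$

Let $\mu$ be the unit atom at $1$ plus Lebesgue measure on $(1,T]$. Then $\mathcal L(u)=J_0(u_0)+\frac12\|u-u_0\|^2$, so $u_0$ is optimal and Assumption 2 holds. Assumptions 1 and 3 hold because $g^{(4)}=u$ and $u_0$ is interior and of class $W^{3,\infty}$.

Theorem 1 and Corollary 1 give the exact order of $\Delta J^*$:

| | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| $T=1$ (one contact time) | $\varepsilon^{7/5}$ | $\varepsilon^{7/4}$ | $\varepsilon^2$ |
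| $T>1$ (boundary arc) | $\varepsilon^{4/3}$ | $\varepsilon^{8/5}$ | $\varepsilon^2$ |

### 6.2 | Failure of the rank condition

Minimize $\int_0^2(u^2/2-x)\,dt$ subject to $\dot x=u\in[0,1]$, $x(0)=-1/2$ and $x\le0$. Here $u_0=(1-t)^+$. With $\mu$ equal to Lebesgue measure on $[1,2]$, we again have $\mathcal L(u)=V_0+\frac12\|u-u_0\|^2$. Assumptions 2 and 3 hold, but the input is saturated on the boundary arc.

Take a small smooth $f_1(t)\ge0$ supported in $(3/2,2)$, with integral $c>0$. Safety forces $x(3/2)\le-c\varepsilon$, and hence $x\le-c\varepsilon$ on $[1,3/2]$. By causality, the same holds under the zero perturbation. In that case

$$\Delta J\ge\int_1^2(-x)\,dt\ge c\varepsilon/2.$$

Assumption 1 therefore cannot be omitted, even for a first-order constraint.

## 7 | CONCLUSIONS

Under Assumptions 1-3 and for small $\varepsilon$, the quadratic suboptimality bound extends to state constraints exactly when the constraints carrying a multiplier have order at most $k+1$. Feedback is necessary as soon as a multiplier is nonzero. For higher orders, (5) gives the best achievable order of the loss.

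The measurements have been assumed exact, and the constants have not been optimized. The lower bounds concern deterministic controllers and perturbations that may depend on time.

## APPENDIX A. PROOF OF PROPOSITION 1

Part (a) uses the completion of squares employed in [2]. Part (b) belongs to the regularity theory of [15, 18, 19], and we prove it in the form needed here.

Integration by parts gives $\mathcal L'(u_0)v=\int\partial_uH_0(\sigma_0,p_0)v\,dt$. By (3) and strong convexity, for a.e. $t$ and all $u\in U$,

$$H_0(x_0,u,p_0)-H_0(x_0,u_0,p_0)\ge\tfrac\beta2|u-u_0|^2. \tag{A1}$$

**(a)** Let $v=u-u_0$ and $y=\xi^u-x_0$. The costate equation gives

$$\begin{aligned}\mathcal L(u)-V_0={}&\int_0^T\big[H_0(\xi^u,u,p_0)-H_0(\sigma_0,p_0)-\partial_xH_0(\sigma_0,p_0)y\big]dt\\&+\sum_j\int\big[g_j(\xi^u)-g_j(x_0)-\nabla g_j(x_0)y\big]d\mu_j.\end{aligned}$$

The second line is nonnegative, and so is $\int\partial_uH_0(\sigma_0,p_0)v\,dt$. At each intermediate point, the Hessian form of $H_0$ on $(y,v)$ is at least

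$$\beta\,\big|v+[\partial_{uu}H_0]^{-1}\partial_{ux}H_0\,y\big|^2\ge\beta\omega^2,\qquad\omega=(|v|-C|y|)^+.$$

Hence $\mathcal L(u)-V_0\ge\frac\beta2\|\omega\|^2$. Since $|v|\le\omega+C|y|$, Gronwall's lemma gives $\|y\|_\infty\le C\|\omega\|$, and then $\|v\|\le C\|\omega\|$. Assumption 2 follows for any $N>\sum_j\mu_j([0,T])$.

**(b)** Put $\eta_l^1(t)=\mu_l((t,T])$ and $\eta_l^{i+1}(t)=\int_t^T\eta_l^i$. Consider an interval on which only the measures $\mu_l$ with $l\in I$ carry mass. For $1\le i\le\min_{l\in I}q_l$, set

$$P_i=p_0-\sum_{l\in I}\sum_{e=1}^i\eta_l^e\,\nabla g_l^{(e-1)}(x_0)^T.$$

The measure terms cancel, so $P_i$ is Lipschitz. Induction on $i$ gives

$$-\dot P_i^T=\partial_xH_0(\sigma_0,P_i)+\sum_{l\in I}\eta_l^i\,\partial_xg_l^{(i)}(\sigma_0), \tag{A2}$$

$$H_0(x_0,u,p_0)=H_0(x_0,u,P_i)+\sum_{l\in I}\sum_{e=1}^i\eta_l^e\,g_l^{(e)}(x_0,u). \tag{A3}$$

*Lipschitz continuity.* Take $i=1$ and all constraints. In the sum in (A3), only the terms with $q_l=1$ depend on $u$. Let $\eta$ and $y$ collect the corresponding $\eta_l^1$ and $g_l(x_0)$. Denote by $\Delta$ the increment from $t$ to $t+\rho$. Adding (A1) at these two times, each tested with the control at the other time, gives

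$$\beta|\Delta u_0|^2\le-\Delta\eta\cdot\Delta\dot y+C\rho\,(|\Delta u_0|+|\Delta\eta|). \tag{A4}$$

Multiply by $\chi\in C_c^1(0,T)$ with $0\le\chi\le1$, and integrate. For small $\rho$, Fubini's theorem gives

$$-\int\chi\,\Delta\eta_l\,\Delta\dot y_l\,dt=\int\chi(\tau)\big[y_l(\tau+\rho)-2y_l(\tau)+y_l(\tau-\rho)\big]d\mu_l(\tau)+O_\chi(\rho^2).$$

The bracket is nonpositive on $Z_l$, and $\int|\Delta\eta|\,dt\le C\rho$. Thus $\int\chi|\Delta u_0|^2dt\le C_\chi\rho^2$. It follows that $u_0$ and $\dot y$ belong to $H^1_{loc}(0,T)$. In particular, $u_0$ is continuous there.

Near any interior time, the $\eta_l$ of inactive constraints are constant. By Assumption 1, the equations $\partial_{u_i}H_0=0$ for the unsaturated components can be solved for the remaining $\eta_l$. Hence $\eta\in H^1_{loc}$ and $|\dot\eta|\le C(1+|\dot u_0|)$, with a uniform $C$.

We have $\dot\eta_l=0$ outside $Z_l$ and $\ddot y_l=0$ a.e. on $Z_l$, so $\dot\eta\cdot\ddot y=0$ a.e. Dividing (A4) by $\rho^2$ and letting $\rho\to0$ gives $\beta|\dot u_0|^2\le C(1+|\dot u_0|)$ a.e. Thus $u_0$ is Lipschitz.

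*Higher regularity.* Let $s=s_j\ge3$ and $\bar t\in Z_j$. Work near $\bar t$, with $I$ the set of constraints active at $\bar t$ and $i=s-1$. The sum in (A3) does not depend on $u$. The implicit function theorem therefore expresses $u_0$ as a $C^{2\bar q-1}$ function of $(x_0,P_{s-1})$. Since $\eta_l^{s-1}\in W^{s-2,\infty}$, bootstrapping in the nominal state equation and (A2) gives $x_0,P_{s-1},u_0\in W^{s-1,\infty}$.

If $m=1$, Assumption 1 forces an interior control and a single active constraint at each contact time. If $k=1$ or $\bar q\le2$, then all $s_j\le2$, and Lipschitz continuity suffices. ∎

## APPENDIX B. PROOF OF PROPOSITION 2

Adjoin the accumulated cost as an extra state, and let $J^{(1)}$ be the corresponding component of $\zeta(T)$. Gronwall's lemma gives $|x^u-\xi^u|\le C\varepsilon$ and $|\xi^{u'}-\xi^u|\le C\|u'-u\|$. The remainders $y_1=x^u-\xi^u-\varepsilon\zeta$ and $y_2=\xi^{u'}-\xi^u-z$, with $z$ driven by $u'-u$, then satisfy

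$$|\dot y_1-Ay_1|\le C\varepsilon(\varepsilon+d+|u-u_0|),$$

$$|\dot y_2-Ay_2|\le C(d+d'+|u-u_0|+|u'-u_0|)(\|u'-u\|+|u'-u|).$$

By the Cauchy-Schwarz inequality and Gronwall's lemma, $\|y_1\|_\infty$ and $\|y_2\|_\infty$ are bounded by the right sides of (8) and (9). Composing with the $C^2$ functions $g_j$ proves both estimates.

On $Z_j^{3a}$, Assumption 3 gives $x_0\in W^{s_j,\infty}$. Since $s_j-1\le k$, the functions $A$ and $f_1(\cdot,\sigma_0)$ are uniformly bounded in $W^{s_j-1,\infty}$ there. Hence $\zeta$ and $w_j$ are uniformly bounded in $W^{s_j,\infty}$. ∎

## APPENDIX C. INDEPENDENCE OF THE CONSTRAINT GRADIENTS

Under Assumption 1, for any set $I$ of indices, the vectors $\nabla g_l(x_0(t))$, $l\in I$, are uniformly independent on $\bigcap_{l\in I}Z_l^{2a}$. The argument is the standard one for a vector relative degree [20, Section 5.1].

By compactness, it suffices to treat a single $t$. Apply Assumption 1 along a sequence of times tending to $t$. This gives $\bar u\in U$ such that the rows $\partial_ug_l^{(q_l)}(x_0(t),\bar u)$, $l\in I$, are independent.

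Let $Y_0=f_0(\cdot,\bar u)$ and $Y_i=\partial_{u_i}f_0(\cdot,\bar u)$. Expanding the iterated Lie bracket, and using $\partial_ug_l^{(e)}\equiv0$ for $e<q_l$, gives

$$\nabla g_l\ \mathrm{ad}_{Y_0}^{\,e-1}Y_i=(-1)^{e-1}\,\partial_{u_i}g_l^{(e)}(\cdot,\bar u),\qquad1\le e\le q_l.$$

Suppose that $\sum_{l\in I}c_l\nabla g_l(x_0(t))=0$ with some $c_l\ne0$. Let $e$ be the least order among the indices with $c_l\ne0$. Pairing with $\mathrm{ad}_{Y_0}^{\,e-1}Y_i$ for each $i$ yields

$$\sum_{l:\,q_l=e}c_l\,\partial_ug_l^{(q_l)}(x_0(t),\bar u)=0,$$

which contradicts the independence of these rows. ∎
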